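\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{THEOREM}
\newtheorem{corollary}{COROLLARY}
\newtheorem{lemma}{LEMMA}
\newtheorem{remark}{REMARK}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Switching group memberships in two-dimensional heterogeneous panels: minimax rates and a planted-clique barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a panel regression with $N$ units and $T$ periods in which each of $K$ latent groups has an arbitrary coefficient path and units move between groups at their own dates, $S$ times in total. Observations are independent, coefficients and regressors are bounded, errors are sub-Gaussian, and the second moments of the regressors are uniformly nonsingular and depend only on the group and the period. The groups need not be separated. For fixed $K\ge2$, the minimax total squared error of the coefficients is $N+T+S$ up to a logarithm. We construct a polynomial-time estimator whose error is, up to logarithms, at most
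\[
N+T+S+\sqrt{NST/\max(m,\sqrt N)},
\]
where $m\le N/4$ is a lower bound on the sizes of nonempty groups. It does not need to know $K$, $S$ or $m$. Under a bipartite planted clique conjecture of Brennan and Bresler, and for $T$ at most polynomial in $N$, no polynomial-time estimator improves this bound by a power of $N$, even with two groups and Gaussian errors. Thus, when $N=T=S$ and group sizes are unrestricted, the optimal mean squared error is $N^{-1+o(1)}$, while under the conjecture the optimal error in polynomial time is $N^{-3/4+o(1)}$. When group sizes are proportional to $N$, our estimator is minimax up to logarithms.

\medskip
\noindent\textbf{Keywords:} Panel data, Two-dimensional heterogeneity, Time-varying membership, Cohort structure, Minimax rate, Planted clique.
\end{abstract}

\section{Introduction}

Panel data follow many units through many periods, and one regression seldom fits them all. Coefficients differ between units and change over time. Moreover, the countries or firms that behave alike in one decade need not do so in the next. A model with a free coefficient in every cell cannot be estimated. It is therefore important to know how much heterogeneity of this kind can be learned, and how much of it can be learned by a feasible computation.

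One branch of the literature sorts the units into latent groups \citep{BM15,SSP16}. Another looks for structural breaks \citep{QS16}. \citet{OW21} combine the two by giving each group its own break dates. For grouped fixed effects, \citet{CM22} and \citet{Mug22} give polynomial-time procedures that recover well separated groups. In all this work a unit stays in its group. \citet{LOW23} and \citet{WPS24} let memberships change at a break date common to all units. If units move at their own dates, each membership history can be treated as a new group, as \citet{HSW25} note. But one move per unit can then make the number of groups as large as $N$.

\citet{WYRX21} put forward a more ambitious model. Their block structure allows memberships that vary over time, changes at noncommon dates, and \emph{cohorts}, that is, sets of possibly nonadjacent periods that share a coefficient. They fit it by least squares with two concave fusion penalties and an ADMM algorithm. Their main theorem states that the oracle estimator is a local minimizer of the criterion. Such a statement does not say that any rule based on the data finds this minimizer; see \citet{SST21} on this distinction. The paper closes by naming computational cost as an unresolved difficulty. How accurately can such structures be estimated, and can that accuracy be reached in polynomial time?

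This paper answers both questions for panels in which $K$ groups follow arbitrary bounded coefficient paths and the units make $S$ switches in total. We assume independent observations, sub-Gaussian errors, and bounded regressors whose second moments are uniformly nonsingular and depend only on the group and the period. Suppose that every nonempty group has at least $m$ members, where $m\le N/4$; the choice $m=1$ imposes nothing. Put
\begin{equation}\label{rates}
r_0=N+T+S,\qquad r_1=N+T+S+\sqrt{\frac{NST}{\max(m,\sqrt N)}}.
\end{equation}
For fixed $K\ge2$ we prove three results on the total squared error of the coefficients.
\begin{enumerate}
\item The minimax error is $r_0$, up to a logarithm (Theorem~\ref{th1}). This benchmark follows from standard arguments and uses exhaustive search.
\item One polynomial-time estimator attains $r_1$, up to logarithms, for all $S$ and $m$ and with no separation between groups (Theorem~\ref{th2}).
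\item If a bipartite planted clique conjecture holds and $T$ is at most polynomial in $N$, no polynomial-time estimator attains $N^{-\varepsilon}r_1$ for any $\varepsilon>0$ (Theorem~\ref{th3}).
\end{enumerate}
When $m\asymp N$ the two rates agree, so the minimax rate is attained in polynomial time up to logarithms. When groups may be small, the rates can differ by a power of $N$. In a square panel with one switch per unit on average, the error per cell is $N^{-1}$ for $r_0$ and $N^{-3/4}$ for $r_1$. For comparison, cutting the panel into windows of $w$ periods and fitting a low-rank matrix to each gives the bound $T+NT/w+Sw$, which is at best $N^{-1/2}$ per cell in this example.

The gap comes from combining two features of the model of \citet{WYRX21}. It disappears if memberships change only at a bounded number of common dates. It also disappears if the paths have a bounded number of breaks. With noncommon switching dates and nonadjacent cohorts, it is present for two groups and two coefficient values. Under additional separation and size conditions, we also obtain recovery of the blocks and an oracle property for a computable estimator (Corollaries~\ref{co1} and~\ref{co2}).

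The closest minimax results are those of \citet{GLMZ16} for biclustering and \citet{Pen19} for networks whose nodes switch communities. Both rely on combinatorial search. A model of the same form as ours is used for haplotypes by \citet{SS06}. The computational gaps known for estimating a block matrix \citep{LG24,EGV25} concern fixed memberships. There, a bounded number of groups produces no gap in squared error, since a truncated singular value decomposition attains $N+T$. To our knowledge, neither bound involving $r_1$ has appeared before.

Several ingredients are borrowed. Step~1 of our estimator adapts the neighborhood smoothing of \citet{ZLZ17}, which is related to the triad distances of \citet{Mug22}. Step~2 uses other periods as instruments, in the spirit of \citet{GH86}, and its analysis uses the barycentric spanners of \citet{AK08}. Step~3 alternates trimming and halving of the dimension, as in \citet{LRV16}. Step~4 is penalized model selection \citep{BiM01}. The lower bound uses the passage from cliques to Gaussian matrices of \citet{MW15} and \citet{BBH18}, and the rotations of \citet{BB20}.

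Section 2 describes the model and Section 3 the estimator. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$ and $\Lambda=\log(NT)$. Throughout, $N\ge8$, $K\le N$ and $S\le NT$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. The orthogonal projection on a subspace $V$ is $\Pi_V$. The submatrix of $Y$ with rows $B$ and columns $J$ is $Y_{B,J}$, and a single row is treated as a column vector. An interval is a set of consecutive periods. The constants $c,C>0$ may change from line to line. As is customary, running time is counted in real arithmetic, with linear programming, eigendecomposition and Gaussian sampling as polynomial-time operations.

\section{The Model}

We observe $(y_{it},x_{it})\in\R\times\R^P$, with $P$ fixed, and assume
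\begin{equation}\label{model}
y_{it}=x_{it}^\top\beta_{it}+\epsilon_{it},\qquad \beta_{it}=\theta_{g_{it},t},\qquad i\in[N],\ t\in[T].
\end{equation}
The regressors may include a constant. The membership $g_{it}\in[K]$ and the path $(\theta_{k,1},\dots,\theta_{k,T})$ of each group are unknown and nonrandom. The loss is
\[
\|\widehat\beta-\beta\|^2=\sum_{i,t}\|\widehat\beta_{it}-\beta_{it}\|^2 .
\]
A \emph{switch} is a cell $(i,t)$ with $t\ge2$ and $g_{it}\ne g_{i,t-1}$, and $t$ is its \emph{date}. Let $\mathcal G(K,S,m)$ be the set of membership arrays with at most $S$ switches in which every group, in every period, is empty or has at least $m$ members. Groups may appear, vanish, or share a coefficient for part of the sample.

The block structure of \citet{WYRX21} requires
\begin{equation}\label{block}
\beta_{it}=\alpha_l\quad\text{for }(i,t)\in\mathcal A_l,\qquad l=1,\dots,L,
\end{equation}
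for distinct vectors $\alpha_l$ and a partition $\mathcal A_1,\dots,\mathcal A_L$ of the cells. It arises in \eqref{model} when the paths take $L$ values. The periods in which a path takes a given value then form a cohort. Their group--cohort pattern is the case $S=0$. Conversely, every block structure has the form \eqref{model}, for example with $K=L$ and constant paths. It usually has many such representations, and our estimator does not have to be told which one to use.

The lower bounds are proved in the simplest special case, which we call the \emph{Gaussian location model}: $P=1$, $x_{it}=1$, $|\theta_{k,t}|\le1$, and independent $N(0,1)$ errors.

\section{The Estimation Procedure}

The estimator uses the constant $c_1$ of Conditions (C1) and (C2) below and three absolute constants $C_0,C_1,\kappa$, which are chosen in the Appendix. It has no other tuning parameter.

\subsection{Reduction to a scalar problem}

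Under those conditions, $\gamma_{it}=\E x_{it}y_{it}$ and $\E x_{it}x_{it}^\top$ depend only on $(g_{it},t)$. After division by a constant depending on $c_1$, each coordinate of $x_{it}y_{it}$ and of $x_{it}x_{it}^\top$ therefore forms an $N\times T$ matrix
\begin{equation}\label{scalar}
Y=M+\Xi,\qquad M_{it}=\mu_{g_{it},t},\qquad |\mu_{k,t}|\le1,
\end{equation}
whose errors $\xi_{it}$ are independent and centered, with $\|\xi_{it}\|_{\psi_2}\le1$. Their variances are unknown and may all differ.

We estimate each such $M$ as described next, and undo the scaling to get $\widehat\gamma_{it}$ and $\widehat Q_{it}$. Let $\overline Q_{it}$ be the Frobenius projection of $\widehat Q_{it}$ on the symmetric matrices whose eigenvalues are at least $1/c_1$. The final estimator is
\begin{equation}\label{invert}
\widehat\beta_{it}=\text{the projection of }\overline Q_{it}^{-1}\widehat\gamma_{it}\text{ on the ball of radius }c_1.
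\end{equation}

\subsection{Learning the paths and segmenting the units}

A \emph{segment} is a pair $(J,V)$, where $J$ is an interval and $V$ is a linear subspace of $\R^J$. Fix a unit $i_0$. Steps 1--3 build a dictionary of segments from the other rows, $R=[N]\setminus\{i_0\}$, and are run on every interval $I$. Step~4 fits row $i_0$ from this dictionary.

\medskip\noindent\textbf{Step 1 (small groups).} For each $j\in R$, let
\[
\mathcal N_j=\bigl\{i\in R:\ |\langle Y_{i,I}-Y_{j,I},Y_{l,I}\rangle|\le2C_0\sqrt{|I|}\,\Lambda\ \text{ for all }l\in R\setminus\{i,j\}\bigr\}.
\]
Let $\overline Y_j$ be the average of $Y_{i,I}$ over $i\in\mathcal N_j$. Add $(I,\operatorname{span}\overline Y_j)$ to the dictionary.

\medskip\noindent\textbf{Step 2 (noise variances).} Write $\Gamma_{st}=\sum_{i\in R}Y_{is}Y_{it}$. For each trial value $K'\in[N]$ and each $t\in I$, solve the linear program
\[
\widehat a\in\mathop{\rm argmin}_{\|a\|_1\le2K'}\ \max_{u\in I,\,u>t}\Bigl|\Gamma_{tu}-\sum_{s\in I,\,s<t}a_s\Gamma_{su}\Bigr|,
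\]
and set
\[
\widehat\Sigma_t=\Gamma_{tt}-\sum_{s\in I,\,s<t}\widehat a_s\Gamma_{st}.
\]
Empty sums and maxima are zero. This regresses period $t$ on its past, with its future as instruments. The target is $\Sigma_t=\sum_{i\in R}\operatorname{Var}(\xi_{it})$.

\medskip\noindent\textbf{Step 3 (large groups).} For each $K'\in[N]$, each $h\in[N]$ and each interval $J\subseteq I$, put
\[
\lambda=C_1K'^2\bigl(\sqrt{N|J|}+|J|+h\bigr)\Lambda,\qquad \widehat\Sigma=\operatorname{diag}(\widehat\Sigma_t:t\in J).
\]
Start from $U=\R^J$. Repeat the following two operations $\lceil\log_2|J|\rceil$ times, stopping if $U=\{0\}$.
\begin{itemize}
\item[(a)] Let $\rho=(\lambda\dim U/h)^{1/2}$. Let $A$ consist of the $i\in R$ for which at least $2h$ rows $j\in R$, counting $i$ itself, satisfy $\|\Pi_U(Y_{i,J}-Y_{j,J})\|\le2\rho$.
\item[(b)] Replace $U$ by the span of the eigenvectors of $\Pi_U(Y_{A,J}^\top Y_{A,J}-\widehat\Sigma)\Pi_U$ with eigenvalue greater than $19\lambda$.
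\end{itemize}
Add the final $(J,U)$ to the dictionary. The set $A$ is selected from all of $R$ in every round.

\medskip\noindent\textbf{Step 4 (segmentation).} Add $(J,\{0\})$ and $(J,\operatorname{span}\one)$ for every interval $J$. Then add the restrictions of all segments to all their subintervals. A \emph{segmentation} is a list of dictionary segments whose intervals partition $[T]$. Choose one that minimizes
\begin{equation}\label{crit}
\sum_{(J,V)}\bigl\{\|Y_{i_0,J}-\Pi_VY_{i_0,J}\|^2+\kappa(1+\dim V)\Lambda\bigr\},
\end{equation}
and set $\widehat M_{i_0,J}=\Pi_VY_{i_0,J}$ on each chosen segment.

\medskip
The dictionary has at most $4(NT)^6$ elements, and minimizing \eqref{crit} is a shortest path problem on $T+1$ nodes. The running time is thus a polynomial in $N$ and $T$ whose degree does not depend on $K$. We have not tried to lower this degree.

\subsection{Forming blocks}\label{merge}

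If a partition is wanted, choose a separation $b>0$ and a size $n_0$. Call two cells neighbors if their estimates are within $b/5$, and call a cell \emph{core} if it has at least $n_0$ neighbors, itself included. The estimated blocks $\widehat{\mathcal A}_1,\dots,\widehat{\mathcal A}_{\widehat L}$ are the connected components of the neighbor graph on the core cells. Let $\widehat\alpha_l$ be the average of $\widehat\beta_{it}$ over $\widehat{\mathcal A}_l$.

\section{Asymptotic Properties}

\subsection{Preliminary}

We impose the following conditions, for a known constant $c_1\ge2$.
\begin{itemize}
\item[(C1)] The pairs $(x_{it},\epsilon_{it})$ are independent across cells, with $\E x_{it}\epsilon_{it}=0$, $\|x_{it}\|\le c_1$ and $\|\epsilon_{it}\|_{\psi_2}\le c_1$.
\item[(C2)] $\E x_{it}x_{it}^\top=Q_{g_{it},t}$ for unknown matrices $Q_{k,t}$ whose eigenvalues are at least $1/c_1$. Also, $\|\theta_{k,t}\|\le c_1$.
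\item[(C3)] The membership array belongs to $\mathcal G(K,S,m)$.
\end{itemize}

\begin{remark}
The errors may be heteroskedastic in an arbitrary way, and the law of the regressors may depend on the group and the period. The regressors are random, whereas \citet{WYRX21} treat them as fixed. If the units are independent but each unit's series is $q$-dependent, the estimator can be applied separately to the residue classes of $t$ modulo $q+1$. This multiplies the risk bound of Theorem~\ref{th2} by at most $q+1$.
\end{remark}

\subsection{The Estimator Based on Exhaustive Search}

Let $\widetilde\beta$ be obtained by fitting each matrix \eqref{scalar} by least squares, over all paths and all $g\in\mathcal G(K,S,m)$, and then applying \eqref{invert}. It serves as a benchmark.

\begin{theorem}[Minimax rate]\label{th1}\leavevmode
\begin{itemize}
\item[(i)] Under (C1)--(C3), $\E\|\widetilde\beta-\beta\|^2\le C\{KT+(N+S)\Lambda\}$, where $C$ depends only on $c_1$ and $P$.
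\item[(ii)] Let $m\le N/4$. In the Gaussian location model with $g\in\mathcal G(2,S,m)$, every estimator has maximal risk at least $cr_0$, where $c$ is an absolute constant.
\end{itemize}
\end{theorem}

\subsection{The Proposed Estimator}

\begin{theorem}[Rate in polynomial time]\label{th2}
Under (C1)--(C3), with probability at least $1-C(NT)^{-2}$,
\[
\|\widehat\beta-\beta\|^2\le\Delta:=CK^4\Lambda^3\Biggl\{N+T+S+\sqrt{\frac{NST}{\max(m,\sqrt N)}}\Biggr\},
\]
where $C$ depends only on $c_1$ and $P$. Moreover, $\E\|\widehat\beta-\beta\|^2\le\Delta$.
\end{theorem}

If $m\asymp N$, the last term is $O(S+T)$. For fixed $K$, the estimator is then minimax up to the factor $\Lambda^3$.

The following count explains the last term. A group of size $\nu$ keeps most of its members during a window that contains $\nu/5$ switches. There are about $S/\nu$ such windows, of typical length $w=\nu T/S$. Apart from terms that add up to $r_0$, Step~1 loses $\nu\sqrt w$ in each window and Step~3 loses $\sqrt{Nw}$. The better of the two gives a total of $\sqrt{ST\min(\nu,N/\nu)}$. The hardest groups are those of size $\sqrt N$.

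\begin{remark}\label{re2}
The proof gives better bounds for the same estimator in two classical settings. If all switches occur on $D$ dates, the last term can be replaced by $\sqrt{(D+1)NT}$. If all the paths $(\theta_{k,t},Q_{k,t})$ are constant between $B$ break dates, the loss is at most $C\Lambda\{S+(B+1)N\}$. Hence $r_0$ is attained up to logarithms when $K$ is fixed and either $D$ or $B$ is bounded.
\end{remark}

Under separation, the estimator recovers the three unknowns in \eqref{block}: the number of blocks, their members and their coefficients.

\begin{corollary}\label{co1}
Assume (C1)--(C3) and \eqref{block}, with $\|\alpha_l-\alpha_{l'}\|\ge b$ for $l\ne l'$. Suppose that $100\Delta/b^2<n_0\le\min_l|\mathcal A_l|/2$. With probability at least $1-C(NT)^{-2}$, the rule of Section~\ref{merge} gives $\widehat L=L$ and, after relabeling,
\[
\sum_l|\mathcal A_l\setminus\widehat{\mathcal A}_l|\le\frac{100\Delta}{b^2},\qquad
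\|\widehat\alpha_l-\alpha_l\|^2\le\frac{2\Delta}{|\mathcal A_l|}\quad\text{for all }l.
\]
\end{corollary}

For example, let $K$ and $b$ be fixed and $N\asymp T\asymp S$. Under the condition $\min_l|\mathcal A_l|\gg(NT)^{3/4}$ of \citet{WYRX21}, one may take $n_0=(NT)^{3/4}$.

An oracle property follows when the groups are large. Apply the rule of Section~\ref{merge} to the $N$ cells of period $t$ alone, with $n_0=N^{3/4}$. Let $\widehat\theta_{k,t}$ be the least squares estimator in the $k$th estimated group. Let $\widehat\theta^{\rm or}_{k,t}$ be the least squares estimator that uses the true members of group $k$ in period $t$.

\begin{corollary}\label{co2}
Assume (C1)--(C3) with $K$ fixed, $m\asymp N$, $N\to\infty$ and $\Lambda^4r_0=o(T\sqrt N)$. Fix $b>0$. There is a nonrandom set $\mathcal T$ of $(1-o(1))T$ periods with the following property. Along any sequence $t\in\mathcal T$ at which the coefficients of the nonempty groups are at least $b$ apart, the number of nonempty groups is estimated correctly with probability tending to one and, after relabeling,
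\[
\sqrt N\,(\widehat\theta_{k,t}-\widehat\theta^{\rm or}_{k,t})\overset{p}{\longrightarrow}0
\]
for every nonempty group $k$.
\end{corollary}

\subsection{The Limit of Polynomial-Time Estimation}

Consider a random $n_1\times n_2$ matrix of zeros and ones whose rows are divided into $k_1$ known parts of equal size. Under $H_0$ the entries are independent fair coin flips. Under $H_1$ we also draw one row uniformly from each part and a uniform set of $k_2$ columns, and set the resulting $k_1\times k_2$ submatrix equal to one. We use the $k$-\textsc{bpc} conjecture of \citet{BB20} in the following form.
\begin{itemize}
\item[(PC)] Let $n_1,n_2\to\infty$, each bounded by a power of the other, and let $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$. No randomized polynomial-time test of $H_0$ against $H_1$ has both error probabilities tending to zero.
\end{itemize}
This is an unproved hardness assumption. Only the next theorem relies on it.

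\begin{theorem}[Computational lower bound]\label{th3}
Assume (PC) and fix $\varepsilon>0$. Consider the Gaussian location model along any sequence with $N\to\infty$, $T\le N^{O(1)}$ and $m\le N/4$.
\begin{itemize}
\item[(i)] No randomized polynomial-time estimator has maximal risk $O(N^{-\varepsilon}r_1)$ over the models with $g\in\mathcal G(2,S,m)$.
\item[(ii)] Suppose that $m=1$ and $N^{1/4}\sqrt{ST}\ge N^\varepsilon r_0$. Then (i) remains true for the submodel in which $\beta_{it}$ takes only two known values, $0$ and $b=c\Lambda^{-1/2}$, each in at least a third of the cells. Here $c$ is a small absolute constant. In particular, no polynomial-time classifier has an expected number of misclassified cells that is uniformly $O(N^{1/4-\varepsilon}\sqrt{ST})$ in this submodel.
\end{itemize}
\end{theorem}

Since $\mathcal G(2,S,m)\subseteq\mathcal G(K,S,m)$, Theorems~\ref{th2} and~\ref{th3} determine, under (PC), the best polynomial-time rate up to a factor $N^{o(1)}$. This holds along all the sequences in Theorem~\ref{th3}, for every fixed $K\ge2$.

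\section{Conclusion}

Under (C1)--(C3) with a fixed number of groups, letting units change groups at their own dates is statistically cheap: up to a logarithm, a switch costs as much as one parameter. With large groups, this accuracy is available in polynomial time and without separation. With small groups and nonadjacent cohorts there is, under (PC), a further cost, and \eqref{rates} gives its size. That cost applies to every polynomial-time method, including any fusion algorithm that is run for polynomially many steps.

The results are theoretical, and the estimator as written is too slow for large panels. A fast implementation, the optimal dependence on a growing $K$, and the case of fixed or strongly persistent regressors remain open.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

We use three standard inequalities \citep[Theorems 2.6.3, 2.8.1 and 4.4.5]{Ver18}. Each fails with probability at most $2e^{-z}$ and concerns independent centered variables.
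\begin{itemize}
\item Hoeffding: if the sub-Gaussian norms are bounded, $|\sum_ja_j\xi_j|\le C\|a\|\sqrt z$.
\item Bernstein: if the sub-exponential norms are bounded, a sum of $n$ terms is at most $C(\sqrt{nz}+z)$ in absolute value.
\item An $n\times w$ matrix whose entries have bounded sub-Gaussian norms has squared operator norm at most $C(n+w+z)$.
\end{itemize}

Both upper bounds reduce to the scalar problem \eqref{scalar}. Indeed, with $Q=Q_{g_{it},t}$ we have $\gamma_{it}=Q\beta_{it}$, and so
\[
\overline Q_{it}^{-1}\widehat\gamma_{it}-\beta_{it}=\overline Q_{it}^{-1}\{\widehat\gamma_{it}-\gamma_{it}+(Q-\overline Q_{it})\beta_{it}\}.
\]
Projection on a convex set that contains the true value does not increase the error. Hence
\begin{equation}\label{red}
\|\widehat\beta_{it}-\beta_{it}\|\le c_1\|\widehat\gamma_{it}-\gamma_{it}\|+c_1^2\|\widehat Q_{it}-Q\|_F .
\end{equation}

\subsection*{Proof of Theorem \ref{th1}}

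(i) For each membership array $g'$, the matrices $(\mu_{g'_{it},t})$ with arbitrary real paths form a space $\mathcal L_{g'}$ of dimension at most $KT$. The least squares fit satisfies $\|\widetilde M-M\|_F^2\le2\langle\Xi,\widetilde M-M\rangle$. Therefore
\[
\|\widetilde M-M\|_F\le2\max_{g'}\|\Pi_{\mathcal L_{g'}+\mathcal L_g}\Xi\|_F .
\]
By Hoeffding's inequality on a $1/2$-net, each squared norm on the right exceeds $C(KT+z)$ with probability at most $e^{-z}$. An array is determined by its first column and its switches, so there are at most $K^N(1+KNT)^S$ arrays. A union bound, integration over $z$ and \eqref{red} give the claim.

(ii) Suppose that the model contains all the matrices $M^0+\sum_{j\le d}\omega_jM^j$ with $\omega\in\{0,1\}^d$, where $M^1,\dots,M^d$ are orthonormal. The statistics $\langle Y-M^0,M^j\rangle$ are sufficient, and they are independent $N(\omega_j,1)$. The Bayes risk under the uniform prior on $\omega$ is therefore at least $cd$. We give three such families.

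First, put all units in one group and let $\theta_{1,t}\in\{0,N^{-1/2}\}$. This gives $d=T$.

For the other two families, keep $\lceil N/4\rceil$ units permanently in each of the two groups. At least $N/4$ units remain free. Take the constant paths $0$ and $T^{-1/2}$, and assign each free unit permanently to either group. This gives $d\ge N/4$.

Finally, take the constant paths $0$ and $1$ and designate $d=\lfloor S/4\rfloor$ cells of free units. Put each designated cell in either group and all other cells of free units in group 1. There are at most $2d\le S$ switches. The largest of the three values of $d$ is at least $cr_0$. \qed

\subsection*{Proof of Theorem \ref{th2}}

Given $i_0$ and an interval $I$, let $G_k$ be the set of units in $R$ that belong to group $k$ throughout $I$. Let $G=\bigcup_kG_k$ and $O=R\setminus G$. Thus $O$ consists of the units of $R$ that switch within $I$.

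\begin{lemma}\label{le1}
There is an absolute constant $C_0\ge1$ such that, with probability at least $1-(NT)^{-2}$, the following hold for all $i_0$ and all intervals $J\subseteq I$, with $w=|J|$:
\begin{itemize}
\item[(a)] $\|\Xi_{B,J}\|^2\le C_0(w+|B|)\Lambda$ for every $B\subseteq R$;
\item[(b)] $\|\Xi_{R,J}^\top\Xi_{R,J}-\operatorname{diag}(\Sigma_t:t\in J)\|\le C_0(\sqrt{Nw}+w)\Lambda$;
\item[(c)] $\|\sum_{i\in G_k}\Xi_{i,J}\|^2\le C_0|G_k|w\Lambda$ for every $k$;
\item[(d)] $|\Gamma_{st}-\sum_{i\in R}M_{is}M_{it}-\Sigma_t1\{s=t\}|\le C_0\sqrt N\Lambda$ for all $s,t$;
\item[(e)] $|\langle Y_{i,J},Y_{j,J}\rangle-\langle M_{i,J},M_{j,J}\rangle|\le C_0\sqrt w\Lambda$ for all $i\ne j$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), use the operator norm bound with $z=C|B|\Lambda$; there are at most $N^{|B|}$ sets of each size. For (b), apply Bernstein's inequality with $z=Cw\Lambda$ to $\sum_i\langle\Xi_{i,J},u\rangle^2$, for every $u$ in a $1/4$-net of the unit sphere with at most $9^w$ points. Part (c) is Hoeffding's inequality in each coordinate, and (d) and (e) are Bernstein's inequality, all with $z=C\Lambda$. The remaining indices take polynomially many values, so a union bound completes the proof.
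\end{proof}

Lemmas \ref{le2}--\ref{le4} are deterministic statements on this event.

\begin{lemma}[Step 1]\label{le2}
Let $w=|I|$. If $|G_k|\ge3$ and $j\in G_k$, then
\[
\|\overline Y_j-\mu_{k,I}\|^2\le C\Lambda(\sqrt w+w/|G_k|+1).
\]
\end{lemma}

\begin{proof}
Drop the index $I$ and put $\tau=2C_0\sqrt w\Lambda$. By Lemma~\ref{le1}(e), $G_k\subseteq\mathcal N_j$, and every $i\in\mathcal N_j$ satisfies
\[
|\langle M_i-\mu_k,M_l\rangle|\le2\tau\qquad\text{for }l\in R\setminus\{i,j\}.
\]
Taking $l\in G_k\setminus\{i,j\}$ gives $|\langle M_i-\mu_k,\mu_k\rangle|\le2\tau$. Since $M_j=\mu_k$, it follows that $|\langle M_i-\mu_k,M_l-\mu_k\rangle|\le4\tau$ for all distinct $i,l\in\mathcal N_j$. Also, $\|M_i-\mu_k\|^2\le4w$. The average of $M_i-\mu_k$ over $\mathcal N_j$ thus has squared norm at most $4\tau+4w/|\mathcal N_j|$. By Lemma~\ref{le1}(a), the average of the noise rows has squared norm at most $C_0(w/|\mathcal N_j|+1)\Lambda$.
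\end{proof}

\begin{lemma}[Step 2]\label{le3}
Let $K'=K$, $G\neq\emptyset$ and $|O|\le h$. There is a set $E\subseteq I$ with $|E|\le K\log_2N$ such that
\[
|\widehat\Sigma_t-\Sigma_t|\le25K^2(h+C_0\sqrt N\Lambda)\qquad\text{for all }t\in I\setminus E .
\]
\end{lemma}

\begin{proof}
All periods below belong to $I$. The vectors $v_t=(M_{it})_{i\in G}$ have norm at most $\sqrt N$. They lie in the span of the indicators of the sets $G_k$, which has dimension $K_0\le K$. Fix an orthonormal basis $e_1,\dots,e_{K_0}$ of this span.

Let $D_t$ be the largest absolute determinant, in this basis, of $K_0$ vectors chosen from $\{e_1,\dots,e_{K_0}\}\cup\{v_s:s<t\}$. Define it also for $t=1+\max I$. It is nondecreasing, and $1\le D_t\le N^{K/2}$ by Hadamard's inequality. Expand $v_t$ in a family of vectors that attains $D_t$. If some coefficient exceeds 2 in absolute value, Cramer's rule gives $D_{t+1}>2D_t$. This happens for at most $(K/2)\log_2N$ periods.

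Repeat the argument with time reversed, and let $E$ be the union of the two exceptional sets. For $t\notin E$ we obtain
\begin{equation}\label{span}
v_t=\sum_{s<t}a_sv_s+f=\sum_{u>t}a'_uv_u+f',\qquad \|a\|_1,\ \|a'\|_1,\ \|f\|,\ \|f'\|\le2K .
\end{equation}

Put $\eta=h+C_0\sqrt N\Lambda\ge\sqrt N$. Since $|O|\le h$ and $|M_{it}|\le1$, Lemma~\ref{le1}(d) gives
\begin{equation}\label{gram}
|\Gamma_{su}-\langle v_s,v_u\rangle-\Sigma_s1\{s=u\}|\le\eta .
\end{equation}
At the vector $a$ of \eqref{span}, the objective of Step~2 is therefore at most $(1+2K)\eta+2K\sqrt N\le5K\eta$. The same bound holds at $\widehat a$. By \eqref{gram} again, the residual $\zeta=v_t-\sum_{s<t}\widehat a_sv_s$ satisfies $|\langle\zeta,v_u\rangle|\le8K\eta$ for all $u>t$. Moreover, $\|\zeta\|\le3K\sqrt N$. The second expansion in \eqref{span} now gives
\[
|\langle\zeta,v_t\rangle|\le16K^2\eta+6K^2\sqrt N\le22K^2\eta .
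\]
Finally, $|\widehat\Sigma_t-\Sigma_t-\langle\zeta,v_t\rangle|\le3K\eta$ by \eqref{gram}.
\end{proof}

\begin{lemma}[Step 3]\label{le4}
In the setting of Lemma~\ref{le3}, let $J\subseteq I\setminus E$ be an interval. If $C_1$ is a large enough absolute constant, the final subspace $U$ satisfies $\dim U\le2K+1$ and
\[
\dist^2(\mu_{k,J},U)\le100\lceil\log_2|J|\rceil\,\lambda/|G_k|\qquad\text{whenever }|G_k|\ge3h .
\]
\end{lemma}

\begin{proof}
Restrict all matrices to the rows $R$ and the columns $J$. Let $\Pi_0$ be the projection of $\R^R$ on the span of the indicators of the sets $G_k$. By Lemma~\ref{le1}(a)--(c) and Lemma~\ref{le3}, we can choose $C_1$ so that
\begin{equation}\label{three}
\|\Xi^\top\Xi-\widehat\Sigma\|\le\lambda,\qquad \|\Pi_0\Xi\|^2\le\lambda,\qquad \|\Xi_B\|^2\le\lambda\ \text{ if }|B|\le5Kh .
\end{equation}
Consider one round, which replaces $U$, of dimension $d\ge1$, by $U_+\subseteq U$, of dimension $d_+$.

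\emph{Which rows are kept.} Fewer than $h$ rows have $\|\Pi_U\Xi_i\|>\rho$. Otherwise a set $B$ of $h$ such rows would give
\[
d\lambda=h\rho^2<\|\Xi_B\Pi_U\|_F^2\le d\|\Xi_B\|^2\le d\lambda .
\]
Call a row \emph{clean} if it belongs to $G$ and $\|\Pi_U\Xi_i\|\le\rho$. Fewer than $2h$ rows are not clean. Every $i\in A$ is therefore within projected distance $2\rho$ of a clean row. Hence there is a group $k(i)$ with
\begin{equation}\label{near}
\|\Pi_U(Y_i-\mu_{k(i)})\|\le3\rho .
\end{equation}
If $|G_k|\ge3h$, then $G_k$ has more than $|G_k|-h\ge\frac23|G_k|\ge2h$ clean rows. These are within projected distance $2\rho$ of one another, so all of them belong to $A$.

\emph{The dimension falls.} Define
\[
Z=\sum_{i\in A\cap O}\Pi_U(Y_i-\mu_{k(i)})(Y_i-\mu_{k(i)})^\top\Pi_U .
\]
By \eqref{near}, $\operatorname{tr}Z\le9h\rho^2=9d\lambda$. Let $u\in U_+$ be a unit vector orthogonal to $\mu_1,\dots,\mu_K$. Then $Y_Gu=\Xi_Gu$, and
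\[
19\lambda<\|Y_Au\|^2-u^\top\widehat\Sigma u\le\|\Xi u\|^2-u^\top\widehat\Sigma u+u^\top Zu\le\lambda+u^\top Zu .
\]
Thus the positive semidefinite form $Z$ exceeds $18\lambda$ on the unit sphere of a space of dimension at least $d_+-K$. It follows that $18\lambda(d_+-K)\le9d\lambda$, that is, $d_+\le K+d/2$. After $\lceil\log_2|J|\rceil$ rounds the dimension is at most $2K+1$.

\emph{Little signal is lost.} Let $G'$ be the union of the sets $G_k$ with $|G_k|\ge3h$. Let $A'\subseteq A$ be the set of clean rows of $G'$, and let $B=R\setminus A'$. Then $|B|\le3Kh+2h\le5Kh$.

Take a unit vector $u\in U$ orthogonal to $U_+$, and put $s=\|M_{G'}u\|$. Since $A'$ contains two thirds of each group in $G'$, we have $\|M_{A'}u\|^2\ge\frac23s^2$. The vector $M_{G'}u$, extended by zeros, lies in the range of $\Pi_0$. Splitting $A'$ as $G'$ minus a subset of $B$, we get from \eqref{three}
\[
|\langle M_{A'}u,\Xi_{A'}u\rangle|\le s\|\Pi_0\Xi\|+s\|\Xi_B\|\le2s\sqrt\lambda .
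\]
Also, $\|\Xi_{A'}u\|^2=\|\Xi u\|^2-\|\Xi_Bu\|^2\ge u^\top\widehat\Sigma u-2\lambda$. Consequently,
\[
19\lambda\ge\|Y_Au\|^2-u^\top\widehat\Sigma u\ge\|Y_{A'}u\|^2-u^\top\widehat\Sigma u\ge\tfrac23s^2-4s\sqrt\lambda-2\lambda ,
\]
which forces $s^2\le100\lambda$. If $|G_k|\ge3h$, then $s^2\ge|G_k|\langle\mu_k,u\rangle^2$. Maximizing over $u$ gives $\|(\Pi_U-\Pi_{U_+})\mu_k\|^2\le100\lambda/|G_k|$. The subspaces are nested, so these squared losses add over the rounds.
\end{proof}

Define the \emph{cost} of a segment for unit $i_0$ by
\[
\operatorname{cost}(J,V)=\dist^2(M_{i_0,J},V)+\kappa(1+\dim V)\Lambda .
\]
The cost of a list of segments is the sum of their costs.

\begin{lemma}[Step 4]\label{le5}
For a suitable absolute constant $\kappa$, the following holds with probability at least $1-(NT)^{-2}$. For every $i_0$, the loss $\|\widehat M_{i_0}-M_{i_0}\|^2$ is at most three times the smallest cost of a segmentation.
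\end{lemma}

\begin{proof}
The dictionary is independent of row $i_0$. For a segment $(J,V)$, write $\xi=\Xi_{i_0,J}$ and $f=M_{i_0,J}-\Pi_VM_{i_0,J}$. Apply Hoeffding's inequality conditionally on the other rows, and take a union bound. With the stated probability, all units and segments satisfy
\[
\|\Pi_V\xi\|^2\le C_2\Lambda\dim V,\qquad \langle f,\xi\rangle^2\le C_2\Lambda\|f\|^2 .
\]
Take $\kappa=4C_2$. The term of $(J,V)$ in \eqref{crit} equals
\[
\|\xi\|^2+\operatorname{cost}(J,V)+2\langle f,\xi\rangle-\|\Pi_V\xi\|^2 .
\]
In absolute value, the sum of the last two terms is at most
\[
\tfrac12\|f\|^2+2C_2\Lambda+C_2\Lambda\dim V\le\tfrac12\operatorname{cost}(J,V).
\]
The terms $\|\xi\|^2$ have the same sum for every segmentation. So the chosen segmentation costs at most three times the minimum. Its loss on each segment is $\|f\|^2+\|\Pi_V\xi\|^2\le\operatorname{cost}(J,V)$.
\end{proof}

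It remains to exhibit segmentations of small total cost. Their construction uses the true memberships, which is allowed because Lemma~\ref{le5} compares with every segmentation.

\subsubsection*{The first step: windows}

Fix a group $k$. We cover the periods in which it is nonempty by disjoint windows, from left to right. Let $t_0$ be the first such period not yet covered. Let $\nu\ge m$ be the size of group $k$ at $t_0$, and let $h=\lfloor\nu/5\rfloor$. The next window is the longest interval $I=[t_0,t_1]$ such that the whole panel has at most $h$ switches with dates in $(t_0,t_1]$. Write $w=|I|$.

If $t_1<T$, more than $\nu/5$ switches have dates in $(t_0,t_1+1]$. These ranges of dates are disjoint for different windows of group $k$. Hence
\begin{equation}\label{budget}
\sum_{I:\,t_1<T}\nu\le5S,\qquad \sum_Iw\le T .
\end{equation}

A \emph{spell} of the window $I$ is a maximal subinterval of $I$ during which a given unit belongs to group $k$. Each spell begins at $t_0$ or at a switch, so the window has at most $\nu+h\le2\nu$ spells. The spells of a unit, over all groups and windows, partition $[T]$.

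\subsubsection*{The second step: the cost of a spell}

We claim that each spell of $I$ can be partitioned into segments from its unit's dictionary at a cost of at most
\begin{equation}\label{spell}
CK^3\Lambda^3\,\frac{\nu+w+\sqrt w\,\min(\nu,\sqrt N)}{\nu}.
\end{equation}
If $\nu\le4$, the subspace $\{0\}$ costs at most $w+\kappa\Lambda$, which suffices.

Let $\nu\ge5$, and let $i_0$ be the unit of the spell. Then $h\ge1$, $|O|\le h$, and
\[
|G_k|\ge\nu-h-1\ge3\nu/5\ge3h\ge3 .
\]
On the spell, row $i_0$ of $M$ equals $\mu_k$. Restricting a segment to a subinterval increases neither its dimension nor its distance from $\mu_k$.

If $\nu\le\sqrt N$, restrict the segment of Lemma~\ref{le2} to the spell. This gives \eqref{spell}.

If $\nu>\sqrt N$, remove from $I$ the set $E$ of Lemma~\ref{le3}. At most $CK\Lambda$ intervals $J$ remain. On the intersection of the spell with each $J$, use the restriction of the subspace of Lemma~\ref{le4}. Its cost is at most
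\[
CK^2\Lambda^2(\sqrt{Nw}+w+\nu)/\nu+CK\Lambda .
\]
On each period of $E$ in the spell, use $\{0\}$, at a cost of at most $1+\kappa\Lambda$. Summing gives \eqref{spell}.

\subsubsection*{The third step: summation}

Put $\overline m=\max(m,\sqrt N)$. For every $\nu\ge m$,
\[
\min(\nu,\sqrt N)^2\le\nu N/\overline m .
\]
If $\nu\ge\overline m$, this holds because the left side is at most $N$. Otherwise $\overline m=\sqrt N>\nu$, and the inequality reads $\nu^2\le\nu\sqrt N$. By \eqref{budget} and the Cauchy--Schwarz inequality,
\[
\sum_{I:\,t_1<T}\bigl\{\nu+w+\sqrt w\min(\nu,\sqrt N)\bigr\}\le5S+T+\sqrt{5NST/\overline m}.
\]
At most one window has $t_1=T$, and it contributes at most $N+T+\sqrt{NT}\le2(N+T)$.

Multiply \eqref{spell} by $2\nu$, and sum over the windows and the $K$ groups. The total cost is at most $CK^4\Lambda^3r_1$. Lemma~\ref{le5} and \eqref{red}, with a union bound over the $P+P^2$ matrices, prove the bound in probability. The bound in expectation follows because the loss never exceeds $4c_1^2NT$. \qed

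\medskip
For Remark~\ref{re2}, note that a window with $t_1<T$ ends just before a switch date. With $D$ switch dates, each group has at most $D+1$ windows, so $\sum_I\sqrt{Nw}\le\sqrt{(D+1)NT}$. With $B$ break dates, the rows of $M$ have at most $S+(B+1)N$ constant pieces in total. Apply Lemma~\ref{le5} with the segments $(J,\operatorname{span}\one)$.

\subsection*{Proof of Corollary \ref{co1}}

Work on the event $\|\widehat\beta-\beta\|^2\le\Delta$. Call a cell good if $\|\widehat\beta_{it}-\beta_{it}\|\le b/10$. At most $100\Delta/b^2<n_0$ cells are not good. Each block $\mathcal A_l$ has at least $|\mathcal A_l|/2\ge n_0$ good cells. They are neighbors of one another, and hence they are core.

Every core cell has a good neighbor, so its estimate is within $3b/10$ of some $\alpha_l$. Core cells attached to different values have estimates at least $2b/5$ apart, and are not neighbors. There are thus exactly $L$ components, and $\widehat{\mathcal A}_l$ contains all good cells of $\mathcal A_l$.

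For a cell in $\widehat{\mathcal A}_l$, the nearest true value to $\widehat\beta_{it}$ is $\alpha_l$. Therefore $\|\widehat\beta_{it}-\alpha_l\|\le\|\widehat\beta_{it}-\beta_{it}\|$. Jensen's inequality gives $\|\widehat\alpha_l-\alpha_l\|^2\le\Delta/|\widehat{\mathcal A}_l|\le2\Delta/|\mathcal A_l|$. \qed

\subsection*{Proof of Corollary \ref{co2}}

Let $e_t=\sum_i\|\widehat\beta_{it}-\beta_{it}\|^2$ and $\mathcal T=\{t:\E e_t\le\sqrt N/\Lambda\}$. Since $m\asymp N$, Theorem~\ref{th2} gives $\sum_t\E e_t\le C\Lambda^3r_0$. At most $C\Lambda^4r_0/\sqrt N=o(T)$ periods lie outside $\mathcal T$.

For $t\in\mathcal T$ we have $100e_t/b^2<N^{3/4}\le m/2$ with probability tending to one. The preceding proof, applied to period $t$, then shows that the number of groups is correct. It also shows that each estimated group differs from the true one in $O_p(\sqrt N/\Lambda)$ units.

The regressors are bounded and $\max_i|y_{it}|=O_p(\sqrt\Lambda)$. Replacing a true group by its estimate therefore changes $\sum_ix_{it}x_{it}^\top$ and $\sum_ix_{it}y_{it}$ by $o_p(\sqrt N)$. By (C2) and the law of large numbers, the first sum has smallest eigenvalue at least $cN$ with probability tending to one. The second sum is $O_p(N)$. The claim follows from the normal equations. \qed

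\subsection*{Proof of Theorem \ref{th3}}

We may assume $\varepsilon<1$. Suppose that an estimator as in (i) or (ii) exists. We construct a test that contradicts (PC). Throughout, $N$ is large and $\Lambda\asymp\log N$.

Put $\overline m=\max(m,\sqrt N)$ and $r=\sqrt{NST/\overline m}$. We have $r\ge cN^\varepsilon r_0$. In case (i) this follows from Theorem~\ref{th1}(ii), and in case (ii) it is assumed. The maximal risk of the estimator is therefore $O(N^{-\varepsilon}r)$. Each of $\sqrt{ST}$, $\sqrt{NT}$, $S$ and $T$ is at most $r_0$. Comparing $r$ with these four numbers, and using $\overline m^2\ge N$, gives
\begin{equation}\label{regime}
\frac N{\overline m}\ge cN^{2\varepsilon},\qquad \frac S{\overline m}\ge cN^{2\varepsilon},\qquad cN^{2\varepsilon}\le\frac{T\overline m}S\le N .
\end{equation}
Define
\[
D=\Bigl\lfloor\frac S{14\overline m}\Bigr\rfloor,\quad w=\Bigl\lfloor\frac T{2D}\Bigr\rfloor,\quad k_1=\lceil N^{1/2-\varepsilon/4}\rceil,\quad k_2=\lceil w^{1/2}N^{-\varepsilon/4}\rceil,\quad n=\Bigl\lceil\frac N{k_1}\Bigr\rceil .
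\]
By \eqref{regime}, $w\asymp T\overline m/S$ and
\begin{equation}\label{perwindow}
r/D\asymp\sqrt{Nw}.
\end{equation}
Moreover, $n_1=k_1n$, $n_2=w$, $k_1$ and $k_2$ meet the requirements of (PC). Take an instance of that problem, with its row parts arranged consecutively. Under $H_1$, let $F_0$ and $H$ be the planted sets of rows and columns.

\subsubsection*{The first step: Gaussian entries}

Let $\phi$ be the standard normal density and let $\delta=\sqrt2\,b$, where $b=c\Lambda^{-1/2}$. Let $f$ be the density of $N(\delta,1)$ conditioned on the set $\{y:\phi(y-\delta)\le\frac32\phi(y)\}$. If $c$ is small, the complement of this set has $N(\delta,1)$-probability at most $(NT)^{-2}$. In particular, $f\le2\phi$.

Replace each one in the instance by a draw from $f$ and each zero by a draw from $2\phi-f$. Rejection sampling does this with acceptance probability at least $1/2$. Stopping after $C\Lambda$ attempts per entry changes the joint law by $o(1)$ in total variation.

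A fair coin flip is turned into an $N(0,1)$ variable. A planted entry is turned into a variable within total variation distance $(NT)^{-2}$ of $N(\delta,1)$. Up to a total variation error $o(1)$, which we ignore from now on, the result $X$ is a standard Gaussian matrix under $H_0$. Under $H_1$ it has the additional mean $\delta\one_{F_0}\one_H^\top$.

\subsubsection*{The second step: a group of the required size}

In case (i), put $p=4\overline m/N$. Then $p\to0$ and $pn\asymp\overline m/k_1\ge cN^{\varepsilon/4}$. Draw an $n\times n$ matrix $B$ with independent Bernoulli$(p)$ entries. With probability tending to one, its column sums lie in $[pn/2,3pn/2]$, by Chernoff's bound, and
\[
\|B-p\one\one^\top\|\le\varrho:=C\sqrt{pn\log N}.
\]
The latter follows from the matrix Bernstein inequality \citep[Theorem 1.6]{Tro12}, which bounds the probability that this norm exceeds $z$ by $2n\exp\{-z^2/(2pn+2z/3)\}$. We condition on such a $B$.

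Let $A$ be block diagonal with $k_1$ copies of $(B-p\one\one^\top)/\varrho$, so that $\|A\|\le1$. Replace $X$ by $AX+(\mathrm{Id}-AA^\top)^{1/2}Z$, where $Z$ is a new standard Gaussian matrix, and keep the first $N$ rows. The noise is again standard Gaussian. Each part contains exactly one planted row, which selects one column of $B$. So the mean under $H_1$ becomes
\[
\frac\delta\varrho(\one_F-p\one)\one_H^\top
\]
for some $F\subseteq[N]$. The $k_1$ selected column sums total between $2\overline m$ and $7\overline m$, and fewer than $k_1\le\overline m$ rows were dropped. Hence $\overline m\le|F|\le7\overline m$.

In case (ii), we only keep the first $N$ rows of $X$. The same formula holds with $p=0$ and $\varrho=1$. The dropped rows lie in a single part, so $k_1-1\le|F|\le k_1\le\overline m$.

In both cases, draw another standard Gaussian matrix $Z'$ and put $X^\pm=(X\pm Z')/\sqrt2$. Given $F$ and $H$, these two matrices are independent and have standard Gaussian noise. Their common mean $W$ is zero under $H_0$. Under $H_1$,
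\begin{equation}\label{energy}
W=\frac b\varrho(\one_F-p\one)\one_H^\top,\qquad \|W\|_F^2\ge\frac{ck_1k_2}{\Lambda^2}\ge\frac{cN^{-\varepsilon/2}\sqrt{Nw}}{\Lambda^2}.
\end{equation}

\subsubsection*{The third step: the panel}

Divide the first $Dw\le T/2$ periods into $D$ windows of length $w$. Place $X^+$ in a window chosen uniformly at random. Fill the other windows with independent matrices simulated from the law of $X^+$ under $H_1$. Fill the remaining periods with independent $N(b,1)$ variables.

Under $H_1$, given its mean, this panel follows the Gaussian location model with two groups. In each window, group 2 is that window's set $F$ and group 1 is its complement. The two paths equal $b(1-p)/\varrho$ and $-bp/\varrho$ on that window's cohort $H$, and zero elsewhere in the window. After the last window, memberships stay fixed and both paths equal $b$.

Switches occur only at the boundaries between windows, at most $14\overline m$ at each. Their total is at most $S$. Both groups always have at least $m$ members. So the membership array lies in $\mathcal G(2,S,m)$. In case (ii), the coefficients take only the values $0$ and $b$, each in a fraction $1/2+o(1)$ of the cells.

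\subsubsection*{The fourth step: the test}

Run the estimator on the panel, and let $\widehat W$ be its output in the chosen window. Reject $H_0$ if $\widehat W\ne0$ and
\[
\langle\widehat W,X^-\rangle/\|\widehat W\|_F>\log N .
\]
The whole test runs in polynomial time. Given $W$ and $\widehat W\ne0$, the statistic is normal with variance one and mean $\langle\widehat W,W\rangle/\|\widehat W\|_F$. Under $H_0$ this mean is zero, so the probability of rejection tends to zero.

Under $H_1$ the $D$ windows, together with their means, are independent and identically distributed. The position of the chosen window is therefore independent of the panel and its mean. By \eqref{perwindow},
\[
\E\|\widehat W-W\|_F^2\le CN^{-\varepsilon}r/D\le CN^{-\varepsilon}\sqrt{Nw}.
\]
By \eqref{energy} and Markov's inequality, $\|\widehat W-W\|_F\le\|W\|_F/2$ with probability tending to one. On this event the mean of the statistic is at least $\|W\|_F/3$. By \eqref{regime} and \eqref{energy}, this is at least a positive power of $N$. So the probability of rejection tends to one, which contradicts (PC).

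For the last assertion of (ii), a classifier defines an estimator with values in $\{0,b\}$. Its squared loss is $b^2\le1$ times the number of misclassified cells. \qed

\end{document}
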